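\documentclass[11pt]{article}
\usepackage{charter,fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\sel}{\mathsf{select}}
\newcommand{\flu}{\mathsf{flush}}
\newcommand{\mov}{\mathsf{move}}
\newcommand{\cla}{\mathsf{clamp}}
\newcommand{\chr}{\mathrm{chr}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{On the speed sustainability of non-preemptive schedulers\\ on identical multiprocessor platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether one can decide that a periodic task system meets its deadlines on a given identical multiprocessor platform and on every faster one. We consider independent tasks with offsets and integer parameters, scheduled in continuous time by non-preemptive work-conserving global EDF or fixed priorities. Each job lasts exactly its execution requirement divided by the common, constant speed. The answer depends on the utilization $U$ at the nominal speed. For $U<2$ the problem is decidable on any number of processors, although a feasible schedule may never repeat. On two processors with $U=2$ it is undecidable, even for systems that have a single period and constrained deadlines and are schedulable at the nominal speed. On three or more processors it is decidable for $U\le2$ and undecidable for $U\le 2+\varepsilon$, for every $\varepsilon>0$.
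\end{abstract}

\section{Introduction}
\subsection{Simulation intervals and processor speed}

A periodic task system can be validated by simulating its schedule until it repeats. Grolleau, Goossens and Cucu-Grosjean~\cite{GGC13,GGC16} bound the duration of this simulation for all deterministic and memoryless schedulers, including non-preemptive ones. With the notation recalled below, a feasible schedule enters a cycle by the time
\begin{equation}\label{eq:bound}
H\prod_{i=1}^n\bigl(\max(O_i+D_i-T_i,0)+1\bigr).
\end{equation}
They also point out a limit of simulation: in the presence of scheduling anomalies, it says nothing about shorter execution times.

The execution times do not appear in~\eqref{eq:bound}, and the task model of~\cite{GGC13} allows them to be real numbers. This suggests a way to handle the simplest source of anomalies, a change of processor speed. Over a fixed time interval, the speeds fall into finitely many ranges, within each of which the scheduler takes the same decisions. If one interval served for all speeds, finitely many simulations would validate a system for every faster platform.

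The proof of~\eqref{eq:bound}, however, advances by unit time slots and counts integer backlogs. It does not cover a scheduler that starts a job as soon as a faster processor becomes free. We therefore ask two questions about such schedulers.
\begin{itemize}
\item Is there a simulation interval that is valid for all speeds?
\item If not, can any algorithm check that no faster platform misses a deadline?
\end{itemize}

\subsection{Task systems and scheduling algorithms}

A system consists of $n$ independent tasks $\tau_i=(O_i,C_i,T_i,D_i)$ with integer parameters:
\begin{itemize}
\item the offset $O_i\ge0$ and the period $T_i\ge1$ give the release times $O_i+kT_i$, $k\in\mathbb N$;
\item $C_i\ge1$ is the execution requirement of each job;
\item $D_i\ge1$ is the relative deadline, called constrained if $D_i\le T_i$.
\end{itemize}
We write $H=\mathrm{lcm}(T_1,\dots,T_n)$, $O^{\max}=\max_iO_i$ and $U=\sum_iC_i/T_i$.

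The platform has $m$ identical processors of real speed $s\ge1$. A job of $\tau_i$ runs without preemption for exactly $C_i/s$ time units. It is ready once it has been released and the previous job of $\tau_i$ has ended. Whenever a processor is free and a ready job is waiting, the waiting ready job of highest priority starts at once. The releases and completions of an instant are taken into account before the decisions of that instant.

Priorities are given by Earliest Deadline First (EDF), by Deadline Monotonic (DM), or by a fixed order of the tasks supplied with the system (FPP). Ties are broken by task index.

\begin{definition}[Speed sustainability]
A speed is \emph{bad} if some job ends after its deadline in the schedule at that speed. A system is \emph{speed-sustainable} if no speed $s\ge1$ is bad.
\end{definition}

\subsection{Existing results in the uniprocessor context}

The interval $[0,O^{\max}+2H)$ goes back to Leung and Merrill~\cite{LM80}. Choquet-Geniet and Grolleau~\cite{CG04} extended the underlying idle-time argument to a wide class of schedulers and to non-preemptive tasks. Sustainability was formalized by Baruah and Burns~\cite{BB06}. Mok and Poon~\cite{MP05} studied when a non-preemptive uniprocessor system stays schedulable under a reduced load, which is the closest earlier form of our second question.

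\subsection{Existing results in a multiprocessor context}

Graham~\cite{Gra69} showed that shortening jobs can lengthen a non-preemptive multiprocessor schedule. For preemptive independent jobs with fixed priorities this cannot happen~\cite{HL94}, so only the nominal speed has to be checked. The bound~\eqref{eq:bound} was refined in~\cite{Lag20}, again in discrete time. When every job may choose its duration in an interval, independently of the others, non-preemptive systems can be analyzed exactly with timed automata~\cite{YNB19}. An unknown speed is different, because it ties the durations of all jobs together.

Several more expressive models are known to be undecidable. One is task automata, in which releases are programmed by a timed automaton~\cite{FKPY07}. Another is parametric timed automata~\cite{AHV93}, already with one rational parameter~\cite{Mil00}; see the survey~\cite{And19}. As in the proofs for parametric timed automata, our reduction lets the unknown parameter bound the counters of a simulated machine. Those proofs are free to design the automaton. Here the releases are strictly periodic and the scheduler is fixed, so control and memory have to come from the schedule itself.

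\paragraph*{This research}
The first question has a positive answer for $U\le1$, by a classical argument, and a negative one on two processors under any larger utilization bound. Our main result, Theorem~\ref{th:main}, answers the second question for every number of processors and every utilization bound $U^*$:
\begin{center}
\begin{tabular}{c|ccc}
systems with $U\le U^*$ & $U^*<2$ & $U^*=2$ & $U^*>2$\\\hline
$m=1$ & decidable & decidable & decidable\\
$m=2$ & decidable & undecidable & undecidable\\
$m\ge3$ & decidable & decidable & undecidable
\end{tabular}
\end{center}
To our knowledge, the entries with $m\ge2$ and $U^*>1$ are new.

\subsection{Organization of the paper}

Section~\ref{sec:example} gives four tasks whose schedule never repeats. Section~\ref{sec:result} presents the decision procedure, the reduction from the halting problem, and the main theorem. Section~\ref{sec:discussion} discusses its consequences and limits.

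\section{Motivational example}\label{sec:example}
\subsection{One interval serves all speeds when $U\le1$}

The following property is the idle-time argument of~\cite{LM80,CG04} in our setting.

\begin{property}\label{prop:low}
If $U\le1$, there is an instant $t^*<O^{\max}+H$ from which the schedule has period $H$, for every $m$ and every $s\ge1$.
\end{property}
\begin{proof}
Extend the releases of every task periodically into the past. Let $F:\mathbb Z\to\mathbb Z$ be such that $F(t+1)-F(t)+1$ is the work released at $t$. Then $F(t+H)=F(t)-(1-U)H\le F(t)$. If $t^*$ minimizes $F$ on $[O^{\max},O^{\max}+H)$, it follows that $F(t)\ge F(t^*)$ for all $t\le t^*$. Hence at most $t^*-t$ units of work are released in any interval $[t,t^*)$. Pending work is processed at rate at least $1$, so all jobs released before $t^*$ have ended by $t^*$. The same holds at $t^*+H$.
\end{proof}

\subsection{A feasible schedule need not repeat when $U>1$}

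Let $Sys_1$ be the following system on two processors, with $H=10$ and $U=1.9$:
\[
\tau_1=(0,6,10,6),\quad \tau_2=(3,8,10,10),\quad \tau_3=(2,2,10,12),\quad \tau_4=(1,3,10,14).
\]
EDF and DM both rank the four jobs of a hyperperiod by index. Expression~\eqref{eq:bound} equals $120H$.

Let $1\le s\le1.1$, and measure time from $10k$. Suppose that no earlier job is waiting, that processor~2 is idle at time $0$, and that processor~1 becomes available at time $x_k\in[1,3)$. For $k=0$ we may take $x_0=1$.

Processor~2 runs $\tau_1$ until $6/s>5$. Processor~1 starts $\tau_4$ if $x_k<2$, and $\tau_3$ otherwise. In both cases it finishes between the times $3$ and $5$, and then starts $\tau_2$. Processor~2 runs the remaining job and is idle by time $9$. The job of $\tau_2$ ends at $10+x_{k+1}$, where
\[
x_{k+1}=\begin{cases}x_k+11/s-10&\text{if }x_k<2,\\ x_k+10/s-10&\text{if }x_k\ge2.\end{cases}
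\]
Thus $x_{k+1}\in[1,3)$, and by induction every deadline is met.

Since $x_k$ is bounded, the first case occurs with asymptotic frequency $10(s-1)$. This is the frequency of the hyperperiods in which $\tau_4$ starts before $\tau_3$. At speed $1.0001$, any cycle therefore lasts at least $1000H$. At an irrational speed, \emph{the schedule never becomes periodic}.

Now add the same positive integer to the periods and to $C_2,D_2,D_3,D_4$. The argument remains valid for $1\le s\le1+1/H$, with frequency $H(s-1)$. The utilization becomes $1+9/H$, so the bound on $U$ in Property~\ref{prop:low} cannot be raised.

In this example one processor never idles, and its completion times record how far it has drifted from the release clock. We show next that one such processor can still be analyzed, whereas two can simulate any computation.

\section{General decidability result}\label{sec:result}

\begin{lemma}\label{lem:rational}
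If some speed $s\ge1$ is bad, then so is some rational speed in $[1,s_{\max}]$, where $s_{\max}=\sum_iC_i$.
\end{lemma}
\begin{proof}
For $s\ge s_{\max}$, all jobs end within one time unit of their release, so $s$ is not bad. Suppose that an irrational speed $s$ misses a deadline at time $t$. Every event up to $t$ occurs at an instant $r+w/s$, with integers $0\le r\le t$ and $w\ge0$ at most the work released by $t$. Distinct pairs $(r,w)$ give distinct instants, so their order is constant in a neighborhood of $s$. Throughout that neighborhood the scheduler takes the same decisions and misses the same deadline.
\end{proof}

\subsection{The decidable cases}

We may assume that a job starting at a non-integer instant is placed on a processor that has just completed a job. Indeed, no release occurs at that instant. If no processor was idle, there is no other choice. If one was idle, no ready job was waiting, so every job that starts is the successor of a job that has just ended.

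\begin{definition}[Run]
A \emph{run} is a maximal sequence of jobs executed back to back on one processor, of which the first, and only the first, starts at an integer instant. Its \emph{age} is the time elapsed since that instant.
\end{definition}

By our convention, every job belongs to a run.

\begin{lemma}\label{lem:overlap}
Suppose that $m=1$, or $U<2$, or $U=2$ with $m\ge3$ and $n\ge3$. One can compute an integer $B$ such that, at every speed $s\ge1$ and up to the first missed deadline, no two runs overlap for more than $B$ time units.
\end{lemma}
\begin{proof}
The case $m=1$ is trivial. Let two runs overlap on an interval $I$ of length $\ell$ that precedes any missed deadline. The jobs that execute in $I$ have total requirement at most $U\ell+E$, where $E=\sum_iC_i(1+D_i/T_i)$. Those of the two runs account for at least $2\ell$. If $U<2$, this gives $\ell\le E/(2-U)$.

If $U=2$, the jobs that execute in $I$ on the other $m-2\ge1$ processors have total requirement at most $E$. Removing their executions from $I$ removes a length at most $E$ and leaves at most $E+1$ intervals. Inside each of these intervals, no ready job waits, and jobs start only at non-integer instants. Each job that starts is therefore the successor of one that has just ended, so only two tasks execute. A third task exists and meets its deadlines. Hence each of these intervals has length at most $O^{\max}+H+\max_iD_i$.
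\end{proof}

For $s=p/q$ in lowest terms, let $\chr(s)$ be the word whose letters are $\fl{s(a+1)}-\fl{sa}$, for $a=0,\dots,q-1$. This is the Christoffel word of $s$.

\begin{lemma}\label{lem:regular}
Under the assumptions of Lemma~\ref{lem:overlap}, one can construct a finite automaton which, for every rational $s\in[1,s_{\max}]$, accepts $\chr(s)$ if and only if $s$ is bad.
\end{lemma}
\begin{proof}
We describe a two-way automaton with endmarkers. Such an automaton can be effectively converted into an ordinary one~\cite{She59}.

The automaton treats its input as a circular word. Suppose that its head is on cell $a\bmod q$, and let $|j|\le B+1$. By walking $|j|$ cells and returning, it finds
\begin{equation}\label{eq:query}
\fl{sa}-\fl{s(a-j)}\qquad\text{and whether } s(a-j)\in\mathbb Z,
\end{equation}
the latter being true exactly when the walk ends on the first cell. It begins by storing these answers for $a=0$.

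It then simulates the schedule one time unit at a time, and accepts at the first missed deadline. Just before the events of an integer instant $t$, its memory contains:
\begin{itemize}
\item $\min(t,O^{\max})$, $t\bmod H$, and the number of unfinished jobs of each task;
\item for each run in progress, its current task and the integer $k=w-\fl{sa}$, where $a$ is its age and $w$ is the total requirement of the jobs it has started;
\item the ages of all runs in progress, except that of one oldest run.
\end{itemize}
The head is on cell $a^*\bmod q$, where $a^*$ is the age of that oldest run, or $0$ if there is none. This memory is finite. The numbers of unfinished jobs are bounded until a deadline is missed, $0\le k\le\max_iC_i$, and the stored ages are at most $B$.

Every instant needed to simulate $[t,t+1)$ has the form $t-a+(\fl{sa}+k)/s$, where $k$ is a bounded integer and $a\in\{a^*\}\cup\{-1,\dots,B\}$. In particular, $a=0$ gives $t$ and the completions of new runs, and $a=-1$ gives $t+1$. Two instants with the same $a$ are compared through their values of $k$. Otherwise, call them $(a,k)$ and $(a',k')$ with $a'\le B$. Comparing them amounts to comparing the integer
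\[
k-k'+\bigl(\fl{sa}-\fl{s(a-a')}\bigr)-\fl{sa'}
\]
with the fractional part of $s(a-a')$. This is settled by~\eqref{eq:query} and the stored answers.

After the time unit, the automaton subtracts $\fl{s(a+1)}-\fl{sa}$ from the value $k$ of each run, increments the stored ages, and advances its head. If the oldest run has ended or there was none, it instead returns to the first cell and advances by the new value of $a^*$, which is at most $B+1$.
\end{proof}

\begin{lemma}\label{lem:decide}
Under the assumptions of Lemma~\ref{lem:overlap}, speed sustainability is decidable.
\end{lemma}
\begin{proof}
We use two classical facts~\cite{BLRS08}. First, if $p'q-pq'=1$, then the mediant of $p/q$ and $p'/q'$ satisfies
\[
\chr\Bigl(\frac{p+p'}{q+q'}\Bigr)=\chr\Bigl(\frac pq\Bigr)\,\chr\Bigl(\frac{p'}{q'}\Bigr).
\]
Second, start from a pair $(k/1,(k+1)/1)$ and repeatedly replace either member by the mediant. All resulting pairs satisfy $p'q-pq'=1$, and their mediants are exactly the rationals in $(k,k+1)$.

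Let $\mu$ map each word to the transformation that it induces on the states of the automaton of Lemma~\ref{lem:regular}. Close the set of pairs $(\mu(\chr(k)),\mu(\chr(k+1)))$, $1\le k<s_{\max}$, under the operations $(x,y)\mapsto(x,xy)$ and $(x,y)\mapsto(xy,y)$. This terminates, since there are finitely many transformations. The products $xy$ of the pairs obtained are exactly the values $\mu(\chr(s))$ for non-integer rational $s\in[1,s_{\max}]$. We test each of them for acceptance, test the integer speeds, and conclude by Lemma~\ref{lem:rational}.
\end{proof}

\subsection{Computing with a bell and a timer}

We now turn to undecidability. In the system that we will build, processor~1 never idles, and it rings a \emph{bell} each time it gains a fixed amount on the release clock. Processor~2 can be made to idle briefly, which erases its gain, so it serves as a \emph{timer}. We first show that these two devices suffice to compute.

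\begin{definition}[Controller and environment]\label{def:controller}
A \emph{controller} is a deterministic finite automaton with one \emph{alarm} state. It is in its initial state at the end of round $1$. In each later round it reads two bits, telling whether a bell rings and whether the timer expires. Some states are \emph{restarting}: ending a round in such a state restarts the timer. They include the initial state, the alarm state, and every state entered upon an expiry.

In an \emph{environment} of real parameter $\lambda\ge2$, the bells ring in the rounds $\fl{j\lambda+\varphi}$, $j\ge1$, for some real $\varphi$. With $N=\fl\lambda$, a timer last restarted in round $t$ expires in round $t+N+1$ or $t+N+2$, the choice being arbitrary each time.
\end{definition}

A two-counter machine is a finite program that increments, decrements and tests for zero two counters, both initially zero. Whether such a machine halts is undecidable~\cite{Min67}. Following Minsky, we encode the counters $c_1,c_2$ by $z=2^{c_1}3^{c_2}$.

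\begin{lemma}\label{lem:controller}
From a two-counter machine $\mathcal M$ one can construct a controller such that:
\begin{enumerate}
\item it does not reach the alarm before hearing a bell;
\item if $\mathcal M$ does not halt, it reaches the alarm in no environment;
\item if $\mathcal M$ halts, then for all large integers $N$ it reaches the alarm in every environment with $\lambda=N+1/(N+18)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The controller may \emph{give up}, after which it avoids the alarm forever.

\emph{Laps and hops.} A \emph{lap} is the time between two consecutive bells. It is \emph{short} if it lasts $N$ rounds and \emph{long} if it lasts $N+1$. The controller measures laps modulo $6$ and waits, possibly forever, until it has seen both lengths. It then knows $N\bmod 6$ and can classify each lap as it ends.

It can also wait exactly $N+e$ rounds, for any $2\le e\le54$. To do so it restarts the timer, learns by parity whether the first expiry took $N+1$ or $N+2$ rounds, and counts the remaining rounds. We call this a \emph{hop of excess $e$}. A hop begun at the end of round $t$ \emph{hears} the bells of rounds $t+1,\dots,t+N+e$. It hears at least one.

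\emph{Epochs.} A \emph{mark} is a bell that ends a long lap, and an \emph{epoch} goes from one mark to the next. With $\gamma=\lambda-N>0$, the marks are the bells of index $\lceil(a-\varphi)/\gamma\rceil$, $a\in\mathbb Z$. So the number of laps in an epoch is $\fl{1/\gamma}$ or $\lceil1/\gamma\rceil$. The controller gives up as soon as an epoch ends with a lap count whose parity differs from that of the first epoch it has observed. All the epochs that it completes thus have the same number $M$ of laps. Put $\Delta=N+18-M$.

Number the rounds of an epoch from its opening mark, so that its bells ring in the rounds
\[
N,\ 2N,\ \dots,\ (M-1)N,\ MN+1 .
\]
The controller \emph{holds} an integer $z$, with $1\le z\le N/18$, if it ends a hop in round $N-18z$ of an epoch. It uses two routines.

\emph{Seek$(k)$: make hops of excess $k$ until one ends in the round of a bell, and give up if a mark is heard.} Suppose that the controller holds $z$ and that $k$ divides $18z$. Hop number $j$ ends in round $(j+1)N-(18z-jk)$. This is a multiple of $N$ for the first time when $j$ equals $i=18z/k$. So the routine either gives up, or ends on bell number $i+1<M$ after exactly $i$ hops. It does not give up if $i+1<M$.

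\emph{Store: make hops until one hears a mark, the first of excess $19$ and the others of excess $18$. Give up unless that mark is the last bell heard, and the number of bells heard exceeds the number of hops by exactly $17$.} This difference never decreases from one hop to the next, so finite memory suffices for the test.

Suppose that Store starts on bell $i+1<M$, with $i\ge1$, and does not give up. It hears $M-i-1$ bells, so it makes $M-i-18$ hops. It ends in round
\[
(i+1)N+1+(M-i-18)(N+18)=(MN+1)+N-18(i+\Delta).
\]
Here $M\ge20$, so the next epoch has several laps and begins with a short one. Since the mark was the last bell heard, $0\le N-18(i+\Delta)<N$. The controller therefore holds $i+\Delta$ in the next epoch.

Conversely, let $\Delta=0$ and $1\le i\le N/18$. Then hop number $N-i$ is the first to hear the mark, and it ends $N-18i$ rounds after it. So Store does not give up.

\emph{Calibration.} The controller waits for a mark and then for two bells, giving up if either is a mark. It runs Store and so holds $1+\Delta$. It runs Seek$(18)$ and gives up unless this takes exactly one hop. If it goes on, then $\Delta=0$, and after another Store it holds $1$.

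\emph{Simulation.} From then on, Seek$(k)$ followed by Store either gives up or replaces $z$ by $18z/k$. With $k=18$ this leaves $z$ unchanged, and counting the hops of Seek gives $z\bmod6$, which tests both counters. The values $k=9,6$ multiply $z$ by $2,3$. After a divisibility test, the values $k=36,54$ divide it by $2,3$. The controller simulates $\mathcal M$ in this way and enters the alarm state when $\mathcal M$ halts. This proves the first two claims.

If $\lambda=N+1/(N+18)$, every epoch has $N+18$ laps, so $\Delta=0$. If moreover $\mathcal M$ halts and $N/18$ exceeds all the values of $z$ in its computation, the controller never gives up.
\end{proof}

\subsection{Turning a controller into a task system}

Fix $m\ge2$ and a controller given by Lemma~\ref{lem:controller}. Restarts are at most $N+2$ rounds apart, so at most two bells ring between two of them. We may thus assume that each state $a$ records the number $\beta(a)\in\{0,1,2\}$ of bells since the last restart, with $\beta=0$ in restarting states. Number the states $1,\dots,A$, where $1$ is initial and $A$ is the alarm.

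We first write the controller as a program on two real variables $x_1,x_2$ and a stack. The variables will represent the times at which two processors become free.

\begin{definition}[Instructions]
Let $f:\mathbb R\to\mathbb Z$ be a right-continuous step function with finitely many breakpoints, all integers.
\begin{itemize}
\item $\sel_i(f)$ computes $c=f(x_i)$, adds $c$ to $x_i$, and pushes $-c$.
\item $\flu_i$ pops a value and adds it to $x_i$.
\item $\cla(r_1,r_2)$, used only when the stack is empty, replaces each $x_i$ by $\max(x_i,r_i)$.
\end{itemize}
We write $\mov_i(f)$ for $\sel_i(f)$ followed by $\flu_{3-i}$.
\end{definition}

Let $K=1000$, $\Lambda=4(A+1)K$ and $I_q=[qK-500,\,qK+500)$. State $a$ will be represented by $(x_1,x_2)$ close to $(4aK,-4aK)$. One round consists of the following six lines, in which every function is zero wherever it is not specified.
\begin{enumerate}
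\item $\cla(-\Lambda,-\Lambda)$.
\item \emph{Timer.} $\mov_2(f)$, where $f=K$ on $[-4aK-500,\,-4aK-100(1+\beta(a)))$ for each state $a$.
\item \emph{Bell.} $\sel_1(g)$; $\mov_1(g')$; $\flu_1$. Here $g=(1-q)K$ on $I_q$ for $1\le q\le4A$, and $g'=2K+100$ on $[K-500,\,K-100)$.
\item \emph{Transition.} $\mov_1(h)$. Here $h=4K$ on $[-1,500)$. Moreover, if the controller goes from $a$ to $a'$ on the bell bit $b$ and the expiry bit $b'$, then $h=(4a'-q)K$ on $I_q$ for $q=4a+2b-b'$.
\item $\cla(0,-\Lambda)$.
\item \emph{Restart.} For $a=0$, and then for each restarting state $a$, the block
\[
\mov_1(\Lambda-4aK\text{ on }I_{4a});\quad \cla(-\Lambda,-\Lambda);\quad \mov_1(4aK-\Lambda\text{ on }I_{4A+4}).
\]
\end{enumerate}
Line~4 is well defined because $q$ determines $(a,b,b')$. Execution begins with a partial round $0$, which starts at line~5.

\paragraph*{Steps}
We expand the program into \emph{steps}. A step belongs to processor~1 or~2 and carries a possibly empty batch of integer pairs $(r,c)$. The constant $W$ is fixed below.
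\begin{itemize}
\item Let $f$ have breakpoints $r_1<\dots<r_k$ and successive values $c_0,\dots,c_k$. Then $\sel_i(f)$ is one step of processor $i$, with the batch $(-W,c_0),(r_1,c_1),\dots,(r_k,c_k)$.
\item The matching $\flu_{i'}$ consists of $k$ steps of processor $i'$ with empty batches, followed by one with the single pair $(-W,-c_0-\dots-c_k)$.
\item $\cla(r_1,r_2)$ is a step of processor~1 with the pair $(r_1,0)$, followed by a step of processor~2 with the pair $(r_2,0)$.
\end{itemize}
A \emph{filler} is a step with the single pair $(-W,0)$. Insert fillers so that the steps, numbered $1,\dots,J$, alternate between the processors, starting with processor~1. We also require that $J$ be even and that the last two steps be fillers.

Let $\Gamma$ be the sum of $|c|$ over all pairs, which does not depend on $W$. Choose integers
\[
W=\Lambda+\Gamma+1,\quad L=4W,\quad G=(J+1)L,\quad S=2mG,\quad P\ge3S^2,\quad H=JL+P .
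\]
Every pair then has $|r|\le W$.

\paragraph*{Tasks}
All tasks have period $H$. A pair $(r,c)$ of step $j$ gives one task, of \emph{position} $p=jL+r$. Its offset is $p+H$ if the step precedes line~5, and $p$ otherwise.
\begin{itemize}
\item For $j\le J-2$ the task is \emph{short}, with $C=2L+c$ and $D=H-2p$.
\item The tasks of steps $J-1$ and $J$ are \emph{long}, with $C=2L+P$. The first has $D=P+2L+W+(4A-2)K$, and the second has $D=H$.
\item We add $m-2$ \emph{blockers} $(0,2G,H,H)$.
\end{itemize}
Call this system $Sys_{\mathcal M}$. Its deadlines are constrained. There are $J$ pairs and their values $c$ add up to zero, so
\begin{equation}\label{eq:util}
U=2+2G(m-2)/H .
\end{equation}

The jobs of \emph{round} $t$ are those released in $[tH,(t+1)H)$. They are all released before $tH+G$, and none is due before $tH+H-G$. Among the short jobs of a round, both EDF and DM prefer the one released last. This is what makes the waiting jobs behave as a stack.

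Put $\delta=1-1/s$, so that a job of requirement $C$ lasts $C-\delta C$.

\begin{lemma}\label{lem:fast}
If $\delta P\ge3S$, then $Sys_{\mathcal M}$ misses no deadline.
\end{lemma}
\begin{proof}
Suppose that no earlier job is pending at $tH$, and measure time from there. The short jobs and blockers of the round have total requirement at most $S$. One of them is running whenever a long job waits. So both long jobs start by $G+S$, and they end by $G+S+2L+P-3S\le P+2G-2S$. All jobs then end by $P+2G-S\le H-G$. The claim follows by induction on $t$.
\end{proof}

From now on, $\delta P<3S$, and hence $\delta<1/S$. The \emph{window} of step $j$ in round $t$ is the interval $tH+jL+[-W,W]$. The windows are pairwise disjoint. If this step is the next one of processor $i$, we say that the processor has \emph{phase} $x_i$ when it becomes free at $tH+jL+x_i$. The \emph{opening clamp} of a round is line~1, or line~5 in round $0$.

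\begin{lemma}\label{lem:steps}
Let $\delta P<3S$, and use EDF or DM. The opening clamp of round $0$ returns $(0,-\Lambda)$. As long as the opening clamps return values in $[-\Lambda,\Lambda]$:
\begin{enumerate}
\item the phases evolve as the program prescribes, except that each job of requirement $C$ also lowers the phase of its processor by a \emph{drift} $\delta C$;
\item only the first long task can miss a deadline, and its job does so exactly when it leaves $x_1>(4A-2)K$.
\end{enumerate}
Apart from the term $\delta P$ of each long job, the total drift in a round is less than $1/2$.
\end{lemma}
\begin{proof}
The last claim holds because $2JL\delta<2G/S\le1/2$. We prove the others by induction on the rounds and on the steps.

At time $tH$, only the two long jobs of the previous round can be unfinished. The blockers start at once and run beyond $tH+G$. By then all jobs of the round will have started, so the other jobs use only two processors, which we call $1$ and $2$.

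In round $0$ both are idle, and the first two jobs start at their releases. In a later round, the phases were in $[-W,W]$ before the long jobs, which lowered them equally. Since $2W<L$, processor~1 becomes free first, and we may assume that it takes the first job. The two jobs of the opening clamp thus start at the phases $\max(x_i,-\Lambda)$.

A job of pair $(r,c)$ changes the phase of its processor by $c-\delta C$. This also holds for a long job, because $H=JL+P$. Each pair is used once per round, and a clamp never raises a phase above $0$. So the phases stay in $[-W,W]$ until the long jobs start. At each step after the opening clamp, its processor therefore becomes free within the window, while the other one is busy throughout the window. The free processor starts the most recently released waiting job, or waits for a release if there is none. The cases are as follows.
\begin{itemize}
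\item A single job released at the left end of the window is taken in that window.
\item At $\sel_i(f)$, the processor takes the pair with the largest $r\le x_i$, whose value is $c=f(x_i)$. The other $k$ jobs of the batch are left waiting, with priority over all older ones.
\item At the matching $\flu_{i'}$, all later batches have been cleared. The $k$ empty steps take exactly those $k$ jobs. Together with the last step, they add $-c$ to $x_{i'}$.
\item At a clamp no older job is waiting, so the job of processor $i$ starts at phase $\max(x_i,r_i)$.
\end{itemize}
This proves the first claim.

Relative to $tH$, the short jobs end by $G$, the blockers by $2G$, and the second long job by $H+2L+W$. All of them meet their deadlines. The first long job ends at $H+L+x_1$, where $x_1$ is the phase it leaves, and it is due at $H+L+(4A-2)K$. Finally, every job ends before the next release of its task, so jobs are ready when released, as we have used.
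\end{proof}

\begin{lemma}\label{lem:follow}
Let $\delta P<3S$, and use EDF or DM. At least one of the following holds.
\begin{enumerate}
\item[(a)] No deadline is missed.
\item[(b)] We have $s>1$, and there is an environment of parameter $\lambda=100/((s-1)H)$ such that a deadline is missed if and only if the controller reaches the alarm in it.
\end{enumerate}
Moreover, (a) holds if $s=1$, and (b) holds if $0<\delta H\le1/4$.
\end{lemma}
\begin{proof}
We follow the program using Lemma~\ref{lem:steps}. In all the cases below, the opening clamps return values in $[-\Lambda,\Lambda]$.

\emph{Start-up.} Suppose that line~5 returns $x_1=0$ and some $x_2\in[-\Lambda,0]$, as it does in round $0$. The block $a=0$ of line~6 sends $x_2$ to at most $-\Lambda$, clamps it to exactly $-\Lambda$, and brings both phases back into $(-1/2,0]$. The result does not depend on the former value of $x_2$. The other blocks cause only drift, and the long jobs then lower both phases by a further $\delta P$.

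In the next round, line~1 returns values in $[-\Lambda,0]$. Line~2 can only lower $x_1$, and it leaves $x_2\le0$. Line~3 causes only drift.

Suppose that line~4 of round $1$ reads $x_1<-1$. It then causes only drift, and line~5 returns $x_1=0$ and $x_2\in[-\Lambda,0]$ again. Every later round repeats round $1$. The long jobs always leave $x_1\le0$, so (a) holds.

Assume from now on that line~4 of round $1$ reads $x_1\ge-1$. This is the case whenever $\delta H\le1/4$, because the short and long jobs of rounds $0$ and $1$ have total requirement at most $4H$. The assumption implies $\delta P\le1$, so lines 1--3 have caused only drift. Line~4 now moves the phases to within $2$ of $(4K,-4K)$, which represents the initial state.

Since $H\le2P$ and $s-1\le2\delta$, we have $(s-1)H\le4$. Thus $\lambda\ge25$ if $s>1$. Since $\delta C=(s-1)C/s$, the drift of a processor is $s-1$ times its busy time. In particular it is at most $8$ between two consecutive executions of the same step.

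\emph{Invariant.} Say that a bell rings when $g'$ takes its nonzero value, and that the timer expires when $f$ does. We claim that from now on, between the lines,
\[
(x_1,x_2)=(qK-u,\ -qK-v),\qquad 0\le u,v\le400,
\]
where:
\begin{itemize}
\item $q=4a$ at the start of a round, $a$ being the current state of the controller;
\item $u$ is the total drift of processor~1, minus $100$ per bell so far;
\item $v$ is the drift of processor~2 since the last restart, plus $100$ per bell since then.
\end{itemize}
As long as $u,v\le400$ and at most two bells ring between restarts, the lines act as follows.

Lines~1 and~5 raise neither phase. Line~2 signals an expiry exactly when $v>100(1+\beta(a))$, that is, when the drift of processor~2 since the last restart exceeds $100$. In that case it decreases $q$ by $1$. Line~3 brings $x_1$ to $K-u$, rings a bell exactly when $u>100$, and then undoes the first shift. A bell increases $q$ by $2$, decreases $u$ by $100$ and increases $v$ by $100$. Line~4 thus reads $q=4a+2b-b'$ and sets $q=4a'$. In line~6 only the block of $a'$ acts, if there is one. It brings $x_2$ to $-\Lambda-v$, resets $v$ to $0$ by its clamp, and restores $q$.

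It remains to find when bells and expiries occur and to check the bounds. If $s=1$, there is no drift and no bell, and $u=v=0$. Let $s>1$.

\emph{Bells.} No clamp delays processor~1 after its first job, so it is always busy. When it evaluates $g'$ in round $t\ge2$, its phase is $K-u$ \emph{whatever the state}; this is the purpose of the outer instructions of line~3. Its busy time is then $tH+\kappa-u$, for a constant $\kappa$ with $|\kappa|<H$. After $j$ bells we have $u=(s-1)(tH+\kappa-u)-100j$, that is,
\[
su=(s-1)(tH+\kappa)-100j .
\]
So bell $j+1$ rings in the first round $t$ with $t>\lambda(j+s)-\kappa/H$. The bells therefore ring in the rounds $\fl{j\lambda+\varphi}$, $j\ge1$, with $\varphi=1+(100-\kappa)/H$.

\emph{Expiries.} Processor~2 is busy from one restart to the next. From a restart in round $t$ to the test of line~2 in round $t+R$, the elapsed time lies strictly between $(R-1)H$ and $RH$. The timer expires when this time exceeds $\lambda H$. This first happens for $R=N+1$ or $R=N+2$, where $N=\fl\lambda$.

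\emph{Bounds.} The bells and expiries thus form an environment, so a third bell never rings between two restarts. After each bell test $u\le100$, hence always $u\le108$. The drift of processor~2 since the last restart is at most $108$ at an expiry and at most $116$ at the ensuing restart. Hence $v\le316$, and the invariant is maintained.

The first long job of a round leaves $x_1=4aK-u$, where $a$ is the state just entered. By Lemma~\ref{lem:steps}, a deadline is missed exactly when $a=A$. This gives (b) for $s>1$. For $s=1$ no bell rings, so (a) holds by Lemma~\ref{lem:controller}.
\end{proof}

\begin{theorem}\label{th:main}
Fix $m\ge1$, a rational $U^*>0$, and one of the non-preemptive schedulers EDF, DM and FPP. Consider speed sustainability on $m$ identical processors for the systems with $U\le U^*$.
\begin{enumerate}
\item It is decidable if $m=1$, or if $U^*<2$, or if $U^*=2$ and $m\ge3$.
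\item In all other cases it is undecidable, and more precisely $\Pi^0_1$-complete. This holds even for systems that have a single period and constrained deadlines and meet all their deadlines at speed $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:decide} gives the first part, except when $U=2$, $m\ge3$ and $n\le2$. In that case no ready job ever waits, and the system is speed-sustainable exactly when $C_i\le\min(D_i,T_i)$ for all $i$.

By Lemma~\ref{lem:rational}, the systems that are not speed-sustainable can be enumerated by simulating all rational speeds. So the problem is in $\Pi^0_1$.

For hardness, take a two-counter machine $\mathcal M$ and build $Sys_{\mathcal M}$, with the DM order in the case of FPP. By~\eqref{eq:util}, $U=2$ if $m=2$. If $m\ge3$ and $U^*>2$, a large enough $P$ gives $U\le U^*$. Speed $1$ is not bad, by Lemma~\ref{lem:follow}.

If $\mathcal M$ does not halt, Lemmas~\ref{lem:controller}, \ref{lem:fast} and~\ref{lem:follow} show that no speed $s\ge1$ is bad. If $\mathcal M$ halts, consider the speeds
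\begin{equation}\label{eq:bad}
s_N=1+\frac{100}{H\bigl(N+\frac1{N+18}\bigr)} .
\end{equation}
For all large $N$ we have $0<\delta H\le1/4$, so Lemma~\ref{lem:follow}(b) applies with $\lambda=N+1/(N+18)$. By Lemma~\ref{lem:controller}, $s_N$ is bad. Hence $Sys_{\mathcal M}$ is speed-sustainable if and only if $\mathcal M$ does not halt.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph*{Application of the main result}
The speeds~\eqref{eq:bad} tend to $1$. In the undecidable cases, one therefore cannot even decide whether a system tolerates \emph{some} range of speeds $[1,1+\varepsilon]$ with $\varepsilon>0$. Such a range models a small constant mismatch between the processor clock and the clock that releases the jobs.

The theorem also settles the existence of a weak form of feasibility interval. Call $t$ a \emph{horizon} of a system if, provided some speed is bad, some speed misses a deadline by time $t$. For a given $t$, the existence of such a miss is decidable. Indeed, as in Lemma~\ref{lem:rational}, it depends only on the position of $s$ among finitely many rationals. Hence no horizon is computable in the undecidable cases. In the decidable cases one is: run the test and, if a bad speed exists, search for a miss. This applies to systems such as $Sys_1$, for which no simulation interval covers all speeds.

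\paragraph*{Comparison with existing results}
Our results do not contradict~\eqref{eq:bound} for schedules in discrete time. At a rational speed $p/q$, multiplying all times by $p$ makes every parameter an integer. The bound then applies to the rescaled system, where its factors grow with $p$. The system $Sys_1$ shows that a dependence on the time grain cannot be avoided, even though the execution times are absent from the formula.

An analysis that lets each job take any duration up to $C_i$, in the style of~\cite{YNB19}, covers all higher speeds. It is thus a sufficient test for speed sustainability. By Theorem~\ref{th:main}, every such test that always terminates rejects some speed-sustainable systems on two processors.

\paragraph*{Tightness}
The threshold $2$ does not grow with $m$. On a large platform the undecidable instances use a small fraction of the capacity; what matters is that two runs can overlap for an unbounded time. Jobs must also be able to cross the boundaries of the hyperperiods. If $O_i+D_i\le T_i$ for all $i$, which is the case where~\eqref{eq:bound} equals $H$, then $H$ is a horizon and the problem is decidable for every $m$ and $U$.

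Our reduction uses offsets, exact execution times, and a number of tasks that grows with the simulated machine. We have not determined the complexity of the decidable cases, and the procedure of Lemma~\ref{lem:decide} is not meant to be efficient.

\section{Conclusion}

We asked whether a periodic task system can be validated once for all faster platforms under non-preemptive global EDF or fixed priorities. Up to utilization $1$, a single simulation interval serves every speed. Between $1$ and $2$, a feasible schedule may never repeat, but the bad rational speeds are recognized by a finite automaton and the question is decidable. It becomes undecidable at utilization $2$ on two processors, and immediately above $2$ on larger platforms.

It remains open whether undecidability persists for a fixed number of tasks, or when every deadline equals the period.

\end{document}
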